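# Coarray Holes and the Number of Identifiable Emitters in Power Spectra Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $N$ unsynchronized multi-antenna receivers can separate power spectra and find emitter directions by factoring a tensor with $F$ frequency bins and $L$ spatial lags. The usual design makes the lags consecutive, so that one factor is Vandermonde. This paper asks how many emitters are identifiable when the lags have holes. We assume noiseless data and generic gains, spectra and directions. For every linear array on an integer grid whose coarray has a hole, the threshold is
$$K_H=\lfloor\min\{LNF/(N+F),\,(L-1)N,\,(L-1)F\}\rfloor .$$
The solution is unique below $K_H$, there are finitely many solutions at $K_H$, and there is a continuum above it. Compared with a hole-free coarray of the same size, holes cost at most one emitter and, for suitable $N$ and $F$, gain arbitrarily many. The underlying dimension theorem holds for every irreducible nondegenerate algebraic steering curve other than the rational normal curve. A consequence for corrupt receiver reports is also derived. Uniqueness at exactly $K_H$ is not decided, and no efficient algorithm is claimed.

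**Index Terms**—Spectra separation, emitter localization, tensor factorization, identifiability, sparse arrays, secant varieties.

## I. INTRODUCTION

Separating the power spectra of co-channel emitters, and finding their directions, tells a cognitive radio network much more than the aggregate spectrum does. Fu, Sidiropoulos, Tranter and Ma [1] formulated this task as parallel factor analysis (PARAFAC) of locally computed correlations. Their tensor has one mode for receivers, one for frequencies, and one for the differences of antenna positions, which form the *coarray*. Their guarantees assume consecutive differences. Accordingly, [1, Remark 3] suggests nested arrays [2] and sparse rulers, which enlarge the coarray while keeping the steering matrix Vandermonde.

Vandermonde structure is convenient for computation. Whether it is also good for identifiability is a separate question, and it is the subject of this paper.

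The Vandermonde case is well understood. Sørensen and De Lathauwer [3] proved generic uniqueness of $K$ components when $\lceil K/N\rceil+\lceil K/F\rceil\le L$; the same block Hankel structure underlies partial realization theory [4]. The ceilings cannot be removed, and the resulting failures of parameter counting include the defective secant varieties of Abo and Brambilla [5, Theorem 3.6].

Less is known when there are holes. The case of a single frequency bin corresponds to the setting of Wax and Ziskind [6]. Shift-invariant subarrays yield sufficient conditions [7]. The generic theory of structured factorizations [8] applies when an unstructured factor has full column rank, which here requires $K\le\max\{N,F\}$. Holes are also known to create *ambiguities*, that is, linearly dependent sets of steering vectors [9], [10]. To our knowledge, the threshold for $K>\max\{N,F\}$ has not been determined for general sparse arrays.

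**Contributions:** First, we determine the threshold of finite identifiability for every coarray with a hole, and the threshold of uniqueness to within one emitter. For $K\ge\max\{N,F\}$, a single pair of holes removes both ceilings, wherever the holes lie. The condition for finite identifiability becomes $K/N+K/F\le L$, which is the parameter count.

Second, we prove the dimension statement for an arbitrary irreducible nondegenerate curve $\mathcal C$ other than the rational normal curve. Every $K$th secant variety of $\mathbb P^{N-1}\times\mathbb P^{F-1}\times\mathcal C$ with $K\ge\max\{N,F\}$ has the expected dimension. The proof puts an ambiguity to use, by clustering the emitters around it.

*Notation:* $\mathcal R(\cdot)$ is the range of a matrix and $j=\sqrt{-1}$. *Generic* means outside a proper algebraic subset. A rational matrix in $t$ is *proper* if it is bounded as $t\to\infty$, and all expansions in $t$ are at infinity.

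## II. BASIC SETUP AND SIGNAL MODEL

Each of $N$ receivers has the same aligned linear array of $M\ge2$ antennas at integer positions. Let $q_1<\dots<q_L$ be the distinct differences of these positions. They are symmetric about zero, so $L\ge3$ is odd. We choose the unit of length so that their greatest common divisor is one. The coarray is *hole-free* if $q_L-q_1=L-1$, and *has a hole* otherwise.

Put $a(w)=[e^{q_1w},\dots,e^{q_Lw}]^T$. After noise removal, the data of [1, Eq. (8)] form the tensor
$$G=\sum_{k=1}^K b_k\otimes s_k\otimes a(w_k),\qquad w_k=j\phi_k. \tag{1}$$
Here $b_k\in\mathbb R^N_{>0}$ holds the path gains of emitter $k$, $s_k\in\mathbb R_{>0}^F$ is its power spectrum, and $\phi_k$ is its electrical angle. We assume throughout that these parameters have a jointly absolutely continuous distribution.

A *solution* is a representation of $G$ in the form (1). It is *physical* if its parameters are of the kind just described, and *complex* if $b_k,s_k,w_k$ may be complex. Solutions with the same rank-one terms are identified. This accounts for permutation, scaling, and angles modulo $2\pi$.

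## III. IDENTIFIABILITY WITH AND WITHOUT HOLES

### A. Main Results

The hole-free benchmark is essentially known. Let $K_V$ be the largest $K$ with $\lceil K/N\rceil+\lceil K/F\rceil\le L$.

**Theorem 1** ([3]; cf. [4], [5]): *Assume that the coarray is hole-free. With probability one, the solution is unique if $K\le K_V$, and there is a continuum of physical solutions if $K>K_V$.*

The first assertion is from [3]; a short proof of the second is included in Appendix D. Now define
$$K_H(N,F)=\Big\lfloor\min\Big\{\frac{LNF}{N+F},\,(L-1)N,\,(L-1)F\Big\}\Big\rfloor .$$
Equivalently, $K\le K_H$ if and only if
$$\max\{1,K/N\}+\max\{1,K/F\}\le L. \tag{2}$$

**Theorem 2:** *Assume that the coarray has a hole. With probability one:*

1. *If $K\le K_H-1$, the solution is unique, even among complex solutions.*
2. *If $K=K_H$, there are finitely many complex solutions.*
3. *If $K>K_H$, there is a continuum of physical solutions.*

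Theorem 2 rests on a dimension statement for general curves. Let $\mathcal C\subset\mathbb P^{L-1}$ be an irreducible complex algebraic curve contained in no hyperplane. Its degree is at least $L-1$, with equality exactly for a rational normal curve. The steering curve of our array has degree $q_L-q_1$, so it is rational normal exactly when the coarray is hole-free. Let $\Sigma_K\subset\mathbb C^{N\times F\times L}$ be the closure of the set of sums of $K$ tensors $b\otimes s\otimes a$ with $[a]\in\mathcal C$.

**Theorem 3:** *Let $L\ge3$, and assume that $\mathcal C$ is not a rational normal curve. Then $\dim\Sigma_K=K(N+F)$ if and only if $K\le K_H$. Moreover,*
$$\dim\Sigma_K=\min\{K(N+F),\,LNF\}\quad\text{whenever }K\ge\max\{N,F\}. \tag{3}$$

Theorems 3 and 2 are proved in Appendices C and D, respectively.

### B. Remarks on Array Design

**Remark 1:** By (2), $K_H\ge K_V$, so holes cost at most one emitter. If $N=F$, then $K_V=(L-1)N/2$ and $K_H=\lfloor LN/2\rfloor$, so the gain is unbounded. If $F\ge(L-1)N$, both thresholds equal $(L-1)N$ and there is no gain. Table I illustrates these regimes.

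TABLE I. NUMBER OF EMITTERS GUARANTEED UNIQUE ($K_V$ OR $K_H-1$) FOR THREE CHOICES OF $(N,F)$

| Positions | $L$ | Holes | $(12,12)$ | $(51,256)$ | $(4,256)$ |
|---|---|---|---|---|---|
| 0, 1, 2 | 5 | none | 24 | 204 | 16 |
| 0, 1, 3 | 7 | none | 36 | 256 | 24 |
| 0, 1, 4 | 7 | $\pm2$ | 41 | 296 | 23 |
| 0, 1, 4, 6 | 13 | none | 72 | 512 | 48 |
| 0, 1, 3, 7 | 13 | $\pm5$ | 77 | 551 | 47 |

**Remark 2:** The threshold $K_H$ depends on the array only through $L$; no long run of consecutive lags is needed. For $M\ge3$, the threshold of finite identifiability is therefore maximized by any Golomb ruler with a hole, such as $\{0,1,4,\dots,4^{M-2}\}$. Such a ruler has $L=M(M-1)+1$, against about $M^2/2$ for a two-level nested array. This comparison concerns identifiability only, not sensitivity to noise.

## IV. PROPOSED APPROACH

Let $V$ be the span of the coordinate functions of $a(w)$. For a general curve, $a$ denotes a local holomorphic lift and $w$ a local parameter on the normalization. For nonzero $b_k,s_k$, the space
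$$\mathcal T_k=\{xs_k^T+b_ky^T: x\in\mathbb C^N,\ y\in\mathbb C^F\}$$
has dimension $N+F-1$. The Jacobian of (1) has the same range as the linear map $\mathcal J$ that sends $(\Lambda_k,\eta_k)_k\in\bigoplus_k(\mathcal T_k\oplus\mathbb C)$ to
$$V\ni f\longmapsto\sum_k\big[\Lambda_kf(w_k)+\eta_kb_ks_k^Tf'(w_k)\big]. \tag{4}$$
The domain of $\mathcal J$ has dimension $K(N+F)$, its target has dimension $LNF$, and its generic rank is $\dim\Sigma_K$.

### A. Reduction to Three Clusters

Put $(d_1,d_2,d_3)=(L-2,1,1)$. For $c\in\mathbb C$, let $V_c$ be the $L$-dimensional space of triples of polynomials $p_i=\sum_{m\le d_i}p_{im}t^m$ satisfying
$$p_{1,d_1}=p_{2,d_2}=p_{3,d_3},\qquad \sum_i p_{i,d_i-1}=-c\,p_{1,d_1}.$$
Partition the emitters into sets $I_1,I_2,I_3$, and give each a position $\tau_k\in\mathbb C$. Define $\mathcal J_c$ by (4), replacing $V$ by $V_c$ and $f(w_k),f'(w_k)$ by $p_i(\tau_k),p_i'(\tau_k)$ for $k\in I_i$.

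**Lemma 1:** *Under the assumptions of Theorem 3, $\dim\Sigma_K\ge\operatorname{rank}\mathcal J_c$ for every $c$, every partition, and all $\tau_k$ and nonzero $b_k,s_k$.*

The proof is in Appendix A. This is the only step that needs a hole.

### B. A Vanishing Result for Rational Matrices

Given integers $k_1,k_2,k_3$ and a size $N$, fix exponents $\alpha_{in}\in\{\lfloor k_i/N\rfloor,\lceil k_i/N\rceil\}$ with $\sum_{n=1}^N\alpha_{in}=k_i$. Put $\Delta_i=\operatorname{Diag}(t^{\alpha_{i1}},\dots,t^{\alpha_{iN}})$. A *frame of type* $(k_i)$ is a triple of $N\times N$ rational matrices
$$D_i=\Delta_iE_i\big(I+A_it^{-1}+O(t^{-2})\big),$$
where the $E_i$ are constant and invertible. Its *jet* is $(E_1,E_2,E_3,A)$, where $A=A_1+A_2+A_3$.

**Proposition 1:** *Let $\kappa=NF/(N+F)$. Let $k_i,d_i$ be any integers such that the numbers $\theta_i=\kappa d_i-k_i$ satisfy*
$$\sum_{i=1}^3\theta_i\ge0,\qquad \sum_{i\in I}\theta_i>-1\quad\text{for all }I\subseteq\{1,2,3\}. \tag{5}$$
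*Let $D,\tilde D$ be frames of type $(k_i)$ and sizes $N,F$, each having a generic jet; no joint genericity is required. For all but finitely many $c$, the only rational $N\times F$ matrices $R_1,R_2,R_3$ such that every $D_iR_i\tilde D_i^T$ is polynomial and*
$$t^{d_i}R_i=X+Y_it^{-1}+O(t^{-2}),\qquad Y_1+Y_2+Y_3=cX, \tag{6}$$
*with a common $X$, are $R_1=R_2=R_3=0$.*

The proof is in Appendix B.

**Remark 3:** The space $V_c$ describes three rational curves through one point, of arithmetic genus one. The ceilings in Theorem 1 arise because vector bundles on $\mathbb P^1$ split into line bundles, whereas elliptic curves carry stable bundles of every rational slope [11]. Simple bundles on three concurrent lines are classified in [12]. The idea of counting subobjects of a generic object comes from Hirschowitz's theorem on general bundles (see [13]) and from Schofield [14]. These works motivate the argument, but their theorems are not used.

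## V. IDENTIFIABILITY WITH CORRUPT DATA

Suppose that at most $P<N/2$ receivers replace their slices of $G$ by arbitrary matrices. Call a $K$-term model of the form (1) *consistent* if it fits at least $N-P$ reports. This corresponds to the robust criterion [1, Eq. (19)] with the steering structure imposed.

**Corollary 1:** *Assume that the coarray has a hole. With probability one:*

1. *If $K<K_H(N-2P,F)$, then under every corruption, every consistent model has the true spectra and angles, up to permutation and scaling.*
2. *If $K>K_H(N-2P,F)$, then under some corruption, a consistent physical model has different spectra or angles.*

*Proof:* A consistent model fits at least $N-2P$ honest reports. Theorem 2, applied to each subset of that size, gives 1).

For 2), fix $N-2P$ receivers. If $K\le LF$, the vectors $s_k\otimes a(w_k)$ are almost surely independent. A second physical solution on these receivers, given by Theorem 2, must then change the spectra or angles. If $K>LF$, these vectors almost surely span, over $\mathbb R$, all slices that are conjugate symmetric in the lag. A small change of angles can then be offset by a small change of gains.

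In either case, extend the second model to the other $2P$ receivers with positive gains, and let $P$ of them report its slices. Both models are consistent. ∎

For comparison, the guarantee of [1, Theorem 2] requires $K\le L+N-2P-2$ and a range condition on the corruption. It also detects the corrupt receivers, which Corollary 1 does not claim to do.

## VI. CONCLUSION

In the noiseless generic model, every coarray with a hole has the finite identifiability threshold (2), which is the parameter count when $K\ge\max\{N,F\}$. Hole-free coarrays are the only linear arrays on a grid that can fall short of it. Uniqueness at the single value $K_H$ remains undecided here, as does efficient and stable recovery between $K_V$ and $K_H$.

## APPENDIX A: PROOF OF LEMMA 1

*Step 1: Two zeros of different orders.* Consider first an array with a hole. Some $h\in V$ vanishes at $\xi_1=0$ to order exactly $L-1$. All $L$ coefficients of $h$ are nonzero, because any $L-1$ of the exponentials have a nonvanishing Wronskian. Thus $h(w)=e^{q_1w}p(e^w)$, where $p(0)\ne0$ and $\deg p=q_L-q_1\ge L$.

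Hence $h$ has a zero $\xi_0$ with $e^{\xi_0}\ne1$. Its order is less than $L-1$. Otherwise $h(w+\xi_0)$ would be proportional to $h(w)$, all $e^{q_\ell\xi_0}$ would be equal, and the gcd normalization would give $e^{\xi_0}=1$. Put $h_m=h^{(m)}$, $u=h_1/h$ and $v=h_2/h$. We have shown:

- (i) $h_0,\dots,h_{L-1}\in V$ vanish at $\xi_1$ to orders exactly $L-1,\dots,0$.
- (ii) $h$ has another zero $\xi_0$, of order less than $L-1$.
- (iii) At a zero of $h$ of order $m$, $u$ has a simple pole and $v/u^2\to1-1/m$.

For a general curve, take the osculating hyperplane section
$$h^z(w)=\det[a(z),a'(z),\dots,a^{(L-2)}(z),a(w)]$$
at a generic point $z=\xi_1$, and put $h_m=\partial_z^mh^z$. Since $h^z(w)$ is locally $(w-z)^{L-1}$ times a unit, (i) holds. The zeros of $h^z$ move holomorphically with $z$, with constant orders. None is stationary, since by (i) all of $V$ would vanish there. At generic $z$ they therefore have nonzero velocity, which gives (iii).

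As $\deg\mathcal C\ge L$, there is a zero $y(z)\ne z$, and it is also a generic point. If its order were at least $L-1$, then $h^{y(z)}$ would be proportional to $h^z$ for all nearby $z$. Differentiating up to $L-2$ times and using (i), we would find that the same elements of $V$ vanish at $z$ and at $y(z)$. This is impossible, because the normalization map is generically injective. So (ii) holds too.

*Step 2: An ambiguity.* By (ii) and (iii), for large $\lambda$ there are points $\xi_2$ near $\xi_1$ and $\xi_3$ near $\xi_0$ at which $h\neq0$, $u=\lambda$ and $u'\ne0$, and such that $v(\xi_2)\ne v(\xi_3)$. Then $f_0=h_1-\lambda h$ vanishes at each $\xi_i$ to order exactly $d_i$. Let $\mu_i$ be its leading Taylor coefficient there.

Write $f_{im}$ for the $m$th Taylor coefficient of $f$ at $\xi_i$. By (i), the map $V\to\mathbb C^L$, $f\mapsto(f_{im})_{m<d_i}$, has kernel $\mathbb Cf_0$. Its image is thus a hyperplane
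$$\sum_i\sum_{m<d_i}\gamma_{im}f_{im}=0. \tag{7}$$

All three numbers $\gamma_i=\gamma_{i,d_i-1}$ are nonzero. Indeed, (i) excludes $\gamma_2=\gamma_3=0$. Taking $f=h$ gives $\gamma_2h(\xi_2)+\gamma_3h(\xi_3)=0$, so both are nonzero. Taking $f=h_2$ shows that $\gamma_1$ is a nonzero multiple of $\gamma_2h(\xi_2)\big(v(\xi_2)-v(\xi_3)\big)$.

*Step 3: Passing to the limit.* Put $\beta_i=1/(\gamma_i\mu_i)$ and $(c_1,c_2,c_3)=(0,c,0)$. Define
$$(\mathcal Z_\epsilon f)_i(t)=\frac{f\big(\xi_i+\epsilon\beta_i(t-c_i)\big)}{\mu_i(\epsilon\beta_i)^{d_i}}.$$
As $\epsilon\to0$, $\mathcal Z_\epsilon f_0\to(t^{L-2},t-c,t)$ locally uniformly.

The space $V_c$ is spanned by this limit and the triples $p$ with $\deg p_i<d_i$ and $\sum_ip_{i,d_i-1}=0$. For such a $p$, the numbers $\mu_i(\epsilon\beta_i)^{d_i-m}p_{im}$ satisfy (7) up to $O(\epsilon^2)$. Correct the entry with $(i,m)=(2,0)$ by $O(\epsilon^2)$, and apply a fixed linear right inverse of the Taylor map. This gives $f_\epsilon\in V$ with $f_\epsilon=O(\epsilon)$. Its Taylor terms of order at least $d_i$ contribute $O(\epsilon)$ to $\mathcal Z_\epsilon f_\epsilon$, so $\mathcal Z_\epsilon f_\epsilon\to p$.

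Now put $w_k=\xi_i+\epsilon\beta_i(\tau_k-c_i)$ for $k\in I_i$, and evaluate (4) on the $L$ functions that approximate a basis of $V_c$. After the variables $\Lambda_k,\eta_k$ are rescaled, the resulting matrix tends to that of $\mathcal J_c$. The lemma follows from lower semicontinuity of rank. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

### A. A Dimension Count for One Frame

A *test* for a frame $D$ of size $N$ consists of $N\times r_i$ polynomial matrices $Z_i$, diagonal matrices $\Gamma_i=\operatorname{Diag}(t^{g_{i1}},\dots,t^{g_{ir_i}})$ with integer exponents, and a constant $N\times\rho$ matrix $U$ of rank $\rho$. Empty matrices are allowed. We require:

- (a) $\Psi_i:=D_i^{-1}Z_i\Gamma_i=\Psi_{i0}+\Psi_{i1}t^{-1}+\cdots$ is proper, and $\Psi_{i0}$ has full column rank.
- (b) $U=\Psi_{i0}J_i$ for constant matrices $J_i$, $i=1,2,3$.
- (c) The range of $\Omega:=\sum_i\Psi_{i1}J_i$ lies in $\mathcal W:=\sum_i\mathcal R(\Psi_{i0})$.

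Put $\delta_i=r_i-\rho$, $\sigma=\dim\mathcal W-\rho$ and $g=\sum_{i,l}g_{il}$. Define
$$\chi=\sigma^2+\sum_i\delta_i^2-\sigma\sum_i\delta_i,\qquad \omega=\sum_ik_ir_i-N(g-\sigma)-\chi .$$
The integer $\chi$ is the Tits form of the Dynkin diagram $D_4$. It can be written as
$$\chi=\tfrac12\delta_1^2+\tfrac12(\sigma-\delta_1)^2+(\delta_2-\tfrac\sigma2)^2+(\delta_3-\tfrac\sigma2)^2 .$$
Thus $\chi\ge\lceil\delta_1^2/2\rceil\ge\delta_1$, and by symmetry
$$\chi\ge\delta_{\max}:=\max_i\delta_i. \tag{8}$$

**Lemma 2:** *If the jet of $D$ is generic, every test has $\omega\ge0$. For tests with $\omega=0$, $\delta_{\max}=0$ and $\rho>0$, write $\Omega=U\Theta$. Then $\operatorname{tr}\Theta/\rho$ takes only finitely many values.*

*Proof:* Condition (a) says that $W_i=\Delta_i^{-1}Z_i\Gamma_i=W_{i0}+W_{i1}t^{-1}+\cdots$ is proper, with $W_{i0}$ of full column rank. Moreover,
$$\Psi_{i0}=E_i^{-1}W_{i0},\qquad \Omega=\sum_iE_i^{-1}W_{i1}J_i-AU. \tag{9}$$
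Hence (a)–(c) depend only on the jet, the $Z_i$, the $\Gamma_i$ and $\mathcal R(U)$.

Fix the integers $\rho,\sigma,r_i,g_{il}$. We bound the dimension of the set of all tuples $(\text{jet},Z_1,Z_2,Z_3,\mathcal R(U),\mathcal W)$ that arise from tests.

- Entry $(n,l)$ of $Z_i$ has degree at most $\alpha_{in}-g_{il}$. No column vanishes, so $g_{il}\le\max_n\alpha_{in}$ and each degree bound is at least $-1$. The $Z_i$ therefore have $\sum_i(k_i+N)r_i-Ng$ coefficients in total.
- The flag $\mathcal R(U)\subseteq\mathcal W$ has $\rho(N-\rho)+\sigma(N-\rho-\sigma)$ parameters.
- The subspace $E_i^{-1}\mathcal R(W_{i0})$ must lie between $\mathcal R(U)$ and $\mathcal W$. Since $GL_N$ acts transitively on the Grassmannian, this condition on $E_i$ has codimension $r_i(N-r_i)-\delta_i(\sigma-\delta_i)$.
- By (9), condition (c) imposes $\rho(N-\rho-\sigma)$ independent affine equations on $A$.

Add the first two counts and subtract the others. The dimension exceeds that of the space of jets by at most $\omega+\sum_ir_i^2$. The fiber over a generic jet thus has dimension at most $\omega+\sum_ir_i^2$.

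Next consider the polynomial $r_i\times r_i$ matrices $T$ for which $\Gamma_i^{-1}T\Gamma_i=T_0+T_1t^{-1}+\cdots$ is proper. Their determinants are polynomial and proper, hence constant. The invertible ones form a group of dimension
$$\sum_{l,m}\max\{0,g_{il}-g_{im}+1\}\ge r_i^2.$$
The substitution $Z_i\mapsto Z_iT$ preserves $\mathcal R(\Psi_{i0})$ and adds $\Psi_{i0}T_1T_0^{-1}J_i$ to $\Omega$. So the product of the three groups acts on the fiber. It acts freely, because each $Z_i$ has full column rank. A nonempty generic fiber therefore has $\omega\ge0$, and if $\omega=0$ it consists of finitely many orbits.

When $\delta_{\max}=0$, the substitution changes $\operatorname{tr}\Theta$ by $\operatorname{tr}(T_1T_0^{-1})$. This is zero because $\det T$ is constant. A change of the basis $U$ only conjugates $\Theta$. Hence $\operatorname{tr}\Theta$ is constant on each orbit.

Finally, only finitely many choices of the integers have $\omega\le0$, since each $g_{il}$ is bounded above and $\omega\le0$ bounds their sum below. One genericity condition therefore covers them all. ∎

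### B. Combining the Two Frames

Suppose that $(R_1,R_2,R_3)\neq0$ satisfies the conditions of Proposition 1. Let $r_i=\operatorname{rank}R_i$ over $\mathbb C(t)$, and let $\rho=\operatorname{rank}X$.

*Step 1: Constructing two tests.* By the Smith form, $D_iR_i\tilde D_i^T=Z_iC_i\tilde Z_i^T$ with polynomial factors, where $C_i$ is $r_i\times r_i$ and $\det C_i\ne0$. Column-reduce $D_i^{-1}Z_i$ and $\tilde D_i^{-1}\tilde Z_i$ by unimodular operations [15, Sec. 6.3], and absorb these operations into $C_i$. Condition (a) then holds on both sides for suitable $\Gamma_i,\tilde\Gamma_i$, and
$$t^{d_i}R_i=\Psi_iH_i\tilde\Psi_i^T,\qquad H_i=t^{d_i}\Gamma_i^{-1}C_i\tilde\Gamma_i^{-1}.$$
Since $\Psi_i$ and $\tilde\Psi_i$ have proper left inverses, $H_i=H_{i0}+H_{i1}t^{-1}+\cdots$ is proper.

Take a rank factorization $X=U\tilde U^T$. Since $X=\Psi_{i0}H_{i0}\tilde\Psi_{i0}^T$, condition (b) holds on both sides, and $H_{i0}=J_i\tilde J_i^T$. The equation $\sum_iY_i=cX$ becomes
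$$\Omega\tilde U^T+U\tilde\Omega^T+\sum_i\Psi_{i0}H_{i1}\tilde\Psi_{i0}^T=cU\tilde U^T. \tag{10}$$
This implies (c) on both sides. We have obtained tests for $D$ and $\tilde D$ with the same $\rho$ and $\delta_i$.

*Step 2: A degree inequality.* Let $\nu_i$ be the order of vanishing of $\det H_i$ at infinity. Then
$$\sum_i\nu_i=g+\tilde g-\sum_id_ir_i-\sum_i\deg\det C_i. \tag{11}$$
Complete $J_i,\tilde J_i$ to invertible constant matrices, and write $H_i=[J_i,J_i^c]\,\hat H_i\,[\tilde J_i,\tilde J_i^c]^T$. Then $\hat H_i(\infty)=\operatorname{Diag}(I_\rho,0)$. Let $\bar H_i$ be the lower right $\delta_i\times\delta_i$ block of the $t^{-1}$ coefficient of $\hat H_i$. The Schur complement of the upper left block of $\hat H_i$ is $t^{-1}(\bar H_i+O(t^{-1}))$. Hence
$$\nu_i\ge2\delta_i-\operatorname{rank}\bar H_i.$$

Reduce (10) modulo $\mathcal R(U)$ on the left and $\mathcal R(\tilde U)$ on the right. This gives
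$$\bar\Psi\,\operatorname{Diag}(\bar H_1,\bar H_2,\bar H_3)\,\bar{\tilde\Psi}^T=0,$$
where $\bar\Psi$ is the reduction of $[\Psi_{10}J_1^c,\Psi_{20}J_2^c,\Psi_{30}J_3^c]$ and has rank $\sigma$. Likewise, $\bar{\tilde\Psi}$ has rank $\tilde\sigma$. Two applications of Sylvester's rank inequality yield
$$\sigma+\tilde\sigma\le\sum_i(2\delta_i-\operatorname{rank}\bar H_i)\le\sum_i\nu_i. \tag{12}$$

*Step 3: Equality is forced.* Combine Lemma 2 with (8), (11), (12) and $1/N+1/F=1/\kappa$:
$$0\le\frac\omega N+\frac{\tilde\omega}F\le-\frac1\kappa\Big(\rho\sum_i\theta_i+\sum_i\theta_i\delta_i+\delta_{\max}\Big)-\sum_i\deg\det C_i. \tag{13}$$
If $\delta_{\max}\ge1$, then (5) gives
$$\sum_i\theta_i\delta_i=\sum_{m=1}^{\delta_{\max}}\ \sum_{i:\,\delta_i\ge m}\theta_i>-\delta_{\max},$$
which makes the right side of (13) negative. Therefore $\delta_{\max}=0$, and $\rho>0$ because some $R_i\ne0$. Now (13) forces $\omega=\tilde\omega=0$ and makes every $\det C_i$ constant.

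*Step 4: The value of $c$.* Each $\det H_i$ is now a monomial with a finite nonzero limit, so it is constant. Thus $\operatorname{tr}(H_{i0}^{-1}H_{i1})=0$. Equation (10) reduces to
$$\Theta+\tilde\Theta^T+\sum_iJ_i^{-1}H_{i1}\tilde J_i^{-T}=cI_\rho .$$
Taking traces gives $c=(\operatorname{tr}\Theta+\operatorname{tr}\tilde\Theta)/\rho$. By Lemma 2, only finitely many $c$ have this form. ∎

## APPENDIX C: PROOF OF THEOREM 3

*Step 1: Choosing the emitters.* Assume first that $K\ge\max\{N,F\}$, and take $(d_i)=(L-2,1,1)$. Round the numbers $Kd_i/L$ up or down to integers $k_i\ge0$ with sum $K$. Each rounding error has magnitude less than one. The three errors sum to zero, so every subset sum also has magnitude less than one. Hence (5) holds for $(k_i,d_i)$ if $K\le L\kappa$, and for $(-k_i,-d_i)$ if $K\ge L\kappa$.

The polynomial frames of type $(k_i)$ form an open subset of a vector space. In such a frame, row $n$ of $E_iA_i$ is arbitrary whenever $\alpha_{in}\ge1$. There are $\sum_i\min\{k_i,N\}\ge N$ such rows. For generic $E_i$, the corresponding columns of the $E_i^{-1}$ span $\mathbb C^N$, so $A$ is arbitrary. A generic polynomial frame therefore has a generic jet. So does its inverse transpose, which is a frame of type $(-k_i)$ with jet $(E_1^{-T},E_2^{-T},E_3^{-T},-A^T)$.

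Diagonal frames show that $(\det D_i/\det E_i)_i$ can be any triple of monic polynomials of degrees $k_i$. The frames with the above genericity thus realize a dense open set of triples. The same holds in size $F$. We can consequently choose $D$ and $\tilde D$ with the required genericity and with the same squarefree normalized determinants.

Let $\tau_k$, $k\in I_i$, be the roots of $\det D_i$. Let $b_k$ and $s_k$ span the kernels of $D_i(\tau_k)$ and $\tilde D_i(\tau_k)$, respectively.

*Step 2: Injectivity when $K\le L\kappa$.* Given $(\Lambda_k,\eta_k)_k\in\ker\mathcal J_c$, put
$$R_i(t)=\sum_{k\in I_i}\Big[\frac{\Lambda_k}{t-\tau_k}+\frac{\eta_kb_ks_k^T}{(t-\tau_k)^2}\Big]=\sum_{m\ge0}R_{im}t^{-m-1}. \tag{14}$$
The kernel condition reads $\sum_{i,m}p_{im}R_{im}=0$ for all $p\in V_c$, which is (6). The vectors $D_ib_k/(t-\tau_k)$ and $\tilde D_is_k/(t-\tau_k)$ are polynomial, so $D_iR_i\tilde D_i^T$ is polynomial. For generic $c$, Proposition 1 gives $R_i=0$. Hence all $\Lambda_k$ and $\eta_k$ vanish, and $\mathcal J_c$ is injective.

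*Step 3: Surjectivity when $K\ge L\kappa$.* A functional annihilating the range of $\mathcal J_c$ is a triple of polynomial matrices $R_i$, with entries in $V_c$, such that
$$b_k^TR_i(\tau_k)=0,\qquad R_i(\tau_k)s_k=0,\qquad b_k^TR_i'(\tau_k)s_k=0\qquad(k\in I_i).$$
The finite poles of $D_i^{-1}$ and $\tilde D_i^{-1}$ are simple, and their residues at $\tau_k$ have ranges $\mathbb Cb_k$ and $\mathbb Cs_k$. The three conditions thus make $D_i^{-T}R_i\tilde D_i^{-1}$ polynomial. Membership in $V_c$ gives (6) with $-d_i$ and $-c$. Proposition 1, applied to the inverse transposes, gives $R_i=0$ for generic $c$.

Steps 2 and 3, together with Lemma 1, prove (3).

*Step 4: All $K\le K_H$.* By (2) and (3), $\mathcal J$ is generically injective for the sizes $\min\{N,K\}$ and $\min\{F,K\}$. It remains to show that injectivity persists when a size grows.

Append a zero to every $b_k$. The new map is the direct sum of the old one and $(x_k)\mapsto\sum_kx_ks_k\otimes a(w_k)$. The latter is injective, because it is a copy of the old map restricted to $\Lambda_k=x_ke_1s_k^T$, $\eta_k=0$. The same argument increases $F$.

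*Step 5: Necessity.* The map $\mathcal J$ cannot be injective if $K(N+F)>LNF$. If $K>(L-1)N$, there is a nontrivial relation
$$x\otimes a(w_1)+\eta_1b_1\otimes a'(w_1)+\sum_{k\ge2}x_kb_k\otimes a(w_k)=0,$$
since it has $N+K>LN$ unknowns. It gives a nonzero kernel element with $\Lambda_1=xs_1^T$, and $\Lambda_k=x_kb_ks_1^T$, $\eta_k=0$ for $k\ge2$. The case $K>(L-1)F$ is symmetric. ∎

## APPENDIX D: PROOFS OF THEOREM 2 AND THE CONVERSE IN THEOREM 1

A proper algebraic subset of the space of $(b_k,s_k,e^{w_k})_k$ meets the physical parameters in a null set. Generic statements therefore hold with probability one.

*Finiteness.* If $K\le K_H$, Theorem 3 shows that $\Sigma_K$ has the same dimension as the parameter space modulo scaling. The generic fiber is finite.

*Uniqueness.* We use two published results about an irreducible nondegenerate variety $\mathcal X\subset\mathbb P^r$ of dimension $n$.

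- Suppose that $(K+1)n+K\le r$, that the $(K+1)$th secant variety has dimension $(K+1)n+K$, and that the Gauss map of $\mathcal X$ is generically finite. Then a generic point of the $K$th secant variety lies on a unique $(K-1)$-plane spanned by $K$ points of $\mathcal X$ [16, Theorem 1.5].
- If $K-1+n<r$, the span of $K$ generic points of $\mathcal X$ meets $\mathcal X$ only in those points [17, Proposition 2.6].

Take $\mathcal X=\mathbb P^{N-1}\times\mathbb P^{F-1}\times\mathcal C$, so that $n=N+F-1$ and $r=LNF-1$. For $K+1\le K_H$, the numerical and dimension hypotheses follow from the definition of $K_H$ and Theorem 3.

For the Gauss map, the affine tangent space at $b\otimes s\otimes a(w)$ is
$$\mathbb C^N\otimes s\otimes a+b\otimes\mathbb C^F\otimes a+\mathbb C\,b\otimes s\otimes a'.$$
Its span in the third mode is $\operatorname{span}\{a,a'\}$, with Plücker coordinates $(q_m-q_\ell)e^{(q_\ell+q_m)w}$. Since $L\ge3$, these determine $e^w$ up to finitely many choices. Reducing the third mode modulo $a$ then determines $b\otimes s$ up to scale. So the Gauss map is generically finite.

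A generic $G\in\Sigma_K$ is not in $\Sigma_{K-1}$, so the terms of any solution are linearly independent. The first cited result fixes their span, and the second fixes the terms up to scale. Their independence fixes the scales.

*A continuum.* Because the lags are symmetric, $V$ has a basis consisting of $1$, $\cos q\phi$ and $\sin q\phi$. The real and complex ranks of the Jacobian therefore agree at physical parameters.

Suppose that $\mathcal J$ is generically noninjective, as it is when $K>K_H$. After the scaling is fixed, the physical model is a real analytic map of $K(N+F)$ variables. Near almost every point, its rank is constant and less than $K(N+F)$. The constant rank theorem gives a continuum of physical solutions. This completes the proof of Theorem 2.

*The hole-free case.* Changing variable to $z=e^w$ and dividing by $z^{q_1}$ does not change the rank of $\mathcal J$. We may therefore take $V$ to be the polynomials of degree less than $L$, with distinct nodes $z_k$.

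Since $(\lceil K/N\rceil-1)N<K$, some nonzero vector $x(t)=\sum_kx_kb_k/(t-z_k)$ is $O(t^{-\lceil K/N\rceil})$. Likewise, some nonzero $y(t)=\sum_ky_ks_k/(t-z_k)$ is $O(t^{-\lceil K/F\rceil})$. The product $xy^T$ is nonzero and has a partial fraction expansion of the form (14). If $K>K_V$, it is $O(t^{-L-1})$, so it defines a nonzero element of $\ker\mathcal J$. The constant rank argument above then applies. ∎
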